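\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\medskip\noindent{\bfseries #1}\par\noindent}
\newcommand{\head}[1]{\par\medskip\noindent{\itshape #1}\quad}

\title{M\"untz's theorem for regular exponents on Jordan arcs\\ and sparse inputs for linear ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering a linear ensemble with inputs that act only at prescribed times leads to M\"untz approximation on its eigenvalue arcs. We determine all Jordan arcs on which the exponentials $e^{\ell_kz}$ are complete whenever $\ell_k/k$ is positive and nondecreasing and $\sum1/\ell_k=\infty$. They are the graphs of those continuous functions which have finite Dirichlet integral in a left neighborhood of every point. For H\"older graphs with a matching lower bound on the oscillation we find the critical growth exponent in the same class of sequences. For a Brownian graph the threshold is $\ell_k\approx k(\log k)^{1/3}$. As a consequence, we characterize the single-input ensembles with simple eigenvalues that can be steered along every regular schedule with divergent sum. This is done for impulsive inputs in continuous time and, if the eigenvalue branches are nonzero and have disjoint ranges of moduli, in discrete time.
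\end{abstract}

\section{Introduction}

In ensemble control, one open-loop input has to steer a whole family of systems. We study the single-input families
\begin{equation}\label{eq:sys}
x_{t+1}(\theta)=A(\theta)x_t(\theta)+b(\theta)u_t,
\qquad
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+b(\theta)u(t),
\end{equation}
where $\theta$ runs through a Jordan arc $\p$ and $A\colon\p\to\C^{n\times n}$, $b\colon\p\to\C^n$ are continuous. The pair $(A,b)$ is \emph{uniformly ensemble reachable} if the states that can be reached from zero are dense in the space $C_n(\p)$ of continuous $\C^n$-valued functions. Conditions for this property are given in \cite{DS,HS,LQ}.

In discrete time the reachable states are the functions $p(A)b$, and the coefficients of the polynomial $p$ are the input values. Sch\"onlein \cite{Sch} uses this to construct inputs from Walsh's theorem, by which polynomials are dense in $C(\gamma)$ for every Jordan arc $\gamma$. These inputs use the actuator at every time step. It is natural to ask how many of the steps can be omitted. For finite-dimensional systems, sparse actuation is treated for instance in \cite{BJT}.

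A \emph{schedule} is an unbounded set $\Lambda=\{\ell_1<\ell_2<\cdots\}$ of positive numbers. Its elements are the times, counted backwards from the final time, at which the input may act. We call $\Lambda$ \emph{regular} if $\ell_k/k$ is nondecreasing, and \emph{divergent} if $\sum1/\ell_k=\infty$. We call it \emph{convex} if the gaps $\ell_k-\ell_{k-1}$, with $\ell_0=0$, are nondecreasing. Convex schedules are regular. Finally, $\Lambda$ is \emph{complete} on a compact set $K\subset\C$ if the functions $e^{\ell z}$, $\ell\in\Lambda$, span a dense subspace of $C(K)$. After diagonalization, steering along $\Lambda$ amounts to completeness on the spectrum of $A$ or on its logarithm.

On a real interval, a schedule is complete if and only if it is divergent. This is M\"untz's theorem, cf.\ \cite{BE,CE}. Its extension to arcs was taken up by Malliavin and Siddiqi \cite{MS} and by Korevaar \cite{K73,K79}. For regular integer schedules, one half is independent of the arc. Korevaar and Dixon \cite{KD} proved that
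\begin{equation}\label{eq:KD}
\parbox{0.85\textwidth}{if $\Lambda\subset\N$ is regular and $\sum1/\ell_k<\infty$, then the powers $z^\ell$, $\ell\in\Lambda$, do not span a dense subspace of $C(\gamma)$ for any Jordan arc $\gamma$.}
\end{equation}
The other half does depend on the arc, because an arithmetic progression may fail to separate the endpoints of a vertical chord. The completeness theorems under the M\"untz condition that we know of are due to Korevaar and Zeinstra \cite{K73,KZ,Z}. They concern arcs whose chords have bounded slope. They do not ask for regular exponents, and in this respect they are not contained in our results.

\head{Problem statement}
On which Jordan arcs is every regular divergent schedule complete? On rougher arcs, how dense does a schedule have to be?

\head{Novelty and main contribution}
Theorem~\ref{thm:main} answers the first question for all Jordan arcs, rectifiable or not. The arc has to be a graph $y=g(x)$, and $\int|g'|^2$ has to be finite immediately to the left of each point. The condition is one-sided: the upper left quarter of the unit circle satisfies it and the upper right quarter does not. Theorem~\ref{thm:rough} answers the second question, up to the borderline exponent, for graphs of exact H\"older order $\nu$. The threshold for regular schedules is $k(\log k)^{\nu/(2-\nu)}$. To our knowledge, neither the criterion nor the exponent has appeared before. Theorems~\ref{thm:discrete} and~\ref{thm:cont} turn the criterion into necessary and sufficient conditions for sparse steering.

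Completeness is proved with a contour integral of the reciprocal of a canonical product, a classical device, cf.\ \cite{Levinson}. The new ingredient is a zero-free factor that follows the arc as the frequency grows. Incompleteness is proved with arithmetic progressions, which wind a piece of the arc into a narrow spiral. Both arguments assign to a piece of width $w$ and height $h$ a share of $\sum1/\ell_k$ of order $h^2/w$.

\head{Organization}
Section~\ref{sec:approx} states and proves the approximation theorems. Sections~\ref{sec:discrete} and~\ref{sec:cont} apply them in discrete and in continuous time. Section~\ref{sec:comments} discusses extensions and what remains open.

\head{Notations}
We write $\N=\{1,2,\dots\}$ and $\|f\|_K=\max_K|f|$. The graph of a continuous real function $g$ on a compact interval is $\Gamma(g)=\{x+ig(x)\}$. The space $H^1[\alpha,\beta]$ consists of the absolutely continuous real functions with $g'\in L^2$. For continuous $g\colon[\alpha,\beta]\to\R$ and $\e>0$ we put
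\[
E_g(\e)=\inf\Big\{\int_\alpha^\beta|\tilde g'|^2\,dx\;:\;\tilde g\in H^1[\alpha,\beta],\ |\tilde g-g|\le\e\Big\}.
\]
The letter $C$ denotes positive constants that may change from line to line.

\section{M\"untz approximation on Jordan arcs}\label{sec:approx}

The following condition on a Jordan arc $\gamma$ is decisive.
\begin{description}
\item[(D)] $\gamma=\Gamma(g)$ for a continuous $g\colon[x_1,x_2]\to\R$, and for every $x\in(x_1,x_2]$ there is an $\e>0$ with $g\in H^1[x-\e,x]$.
\end{description}

\begin{theorem}\label{thm:main}
For a Jordan arc $\gamma\subset\C$ the following are equivalent.
\begin{enumerate}
\item[(a)] Every regular divergent schedule is complete on $\gamma$.
\item[(b)] Every convex divergent schedule $\Lambda\subset\N$ is complete on $\gamma$.
\item[(c)] $\gamma$ satisfies \textup{(D)}.
\end{enumerate}
Moreover, every regular divergent schedule is complete on each finite union of arcs that satisfy \textup{(D)} and have pairwise disjoint projections to the real axis.
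\end{theorem}

\begin{theorem}\label{thm:rough}
Let $g\colon[x_1,x_2]\to\R$ be continuous, $0<\nu<1$ and $a_\nu=\nu/(2-\nu)$.
\begin{enumerate}
\item[(a)] If $g$ is H\"older continuous of order $\nu$, then every regular schedule with
\[
\liminf_{k\to\infty}\frac{\ell_k}{k(\log k)^{a_\nu}}=0
\]
is complete on $\Gamma(g)$.
\item[(b)] Suppose that there is a $c>0$ with $\max_Ig-\min_Ig\ge c|I|^\nu$ for all compact subintervals $I$. Then for every $a>a_\nu$ there is a convex schedule $\Lambda\subset\N$ with $\ell_k=O(k(\log k)^a)$ that is not complete on $\Gamma(g)$.
\end{enumerate}
\end{theorem}

The proofs are given in Section~\ref{sec:proofs}, after two preparatory subsections.

\subsection{Contours that follow the arc}

In this subsection $\Lambda$ is regular and $\ell_k/k\to\infty$. Define
\[
\rho(t)=\max\Big\{\frac{k-1}{t},\frac{k}{\ell_k}\Big\}\quad(\ell_{k-1}<t\le\ell_k),
\qquad
L(\zeta)=\prod_{\ell\in\Lambda,\ \ell>2}\Big(1-\frac{\zeta^2}{\ell^2}\Big).
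\]
The function $\rho$ is continuous, bounded and nonincreasing, and it tends to zero. The function $t\rho(t)$ is nondecreasing and differs from the counting function of $\Lambda$ by at most one. The entire function $L$ has exponential type zero.

For $m=0,1,2,\dots$ let $\kappa_m$ be the least positive integer such that $\rho_m:=2^{-\kappa_m}\le\rho(e^{m+1})$. Since $\rho(et)\ge\rho(t)/e$,
\begin{equation}\label{eq:kappa}
\kappa_m\le\kappa_{m+1}\le\kappa_m+2 .
\end{equation}
Comparison with $\int_1^\infty\rho(t)\,dt/t$ shows that $\sum\rho_m=\infty$ if $\Lambda$ is divergent.

\begin{lemma}\label{lem:product}
There is a $p>0$ such that, for all nonreal $\zeta$ with $r=|\zeta|\ge1$,
\[
|L(\zeta)|\ge\Big(\frac{|\im\zeta|}{2r^2}\Big)^{p}\exp\big(\rho(r)|\im\zeta|\big).
\]
\end{lemma}

\begin{proof}
By symmetry, let $\re\zeta\ge0$ and $\im\zeta>0$. If $N(t)$ counts the zeros of $L$ in $(0,t]$, integration by parts gives
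\[
\log|L(\zeta)|=\int_0^\infty\frac{N(t)}{t}\,Q(t)\,dt,\qquad Q(t)=\re\frac{2\zeta^2}{\zeta^2-t^2}.
\]
Let $\omega_s$ be the angle under which $[-s,s]$ is seen from $\zeta$. Then
\[
U(s):=\int_0^sQ(t)\,dt=\re\Big(\zeta\int_{-s}^s\frac{dt}{\zeta-t}\Big)
=\re\zeta\,\log\Big|\frac{\zeta+s}{\zeta-s}\Big|+\omega_s\im\zeta .
\]
Both terms are nonnegative, and $\omega_s\ge\pi/2$ for $s\ge r$. By Fubini's theorem,
\[
\int_0^\infty\rho(t)Q(t)\,dt=\int_0^\infty U(s)\,d(-\rho)(s)\ge\rho(r)\im\zeta .
\]
It remains to estimate the contribution of $|N(t)-t\rho(t)|\le C\min\{1,t\}$. We have $|Q|\le8/3$ for $t\le r/2$, and $|Q|\le8r^2/(3t^2)$ for $t\ge2r$. In between, $|Q|\le2r/|\zeta-t|$. Hence this contribution is at most $C\log(2r)+C\log(2r/\im\zeta)$, which gives the claim.
\end{proof}

\begin{proposition}\label{prop:sweep}
Let $\Lambda$ be regular with $\ell_k/k\to\infty$. Let $g\colon[\alpha,\beta]\to\R$ be H\"older continuous of some order $\nu\in(0,1)$, and assume
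\begin{equation}\label{eq:budget}
\limsup_{m\to\infty}\frac{\rho_0+\dots+\rho_m}{1+E_g(\rho_m/4)}=\infty .
\end{equation}
Let $\mu$ be a complex measure with compact support $K\subset\{\re z\le\alpha\}\cup\Gamma(g)$. If $\int e^{\ell z}d\mu=0$ for all $\ell\in\Lambda$, then $K\subset\{\re z\le\alpha\}$.
\end{proposition}

\begin{proof}
We may assume $\mu\neq0$. Fix $x_0\in(\alpha,\beta)$ and an integer $m_0\ge1$, which will tend to infinity at the end. All constants may depend on $K$, $g$, $\Lambda$ and $x_0$, but on nothing else. Functions on $[\alpha,\beta]$ are continued as constants to $[\beta,\beta+1]$.

\step{Step 1: Admissible directions}
Choose $H\ge1$ with $|\im z-g(x)|+1\le H$ for all $z\in K$ and all $x$. Put $\tau_*=\min\{\frac12,x_0-\alpha\}/H$. For $c\in\C$, $0\le\tau\le\tau_*$ and $0<\varrho\le1$ define
\[
\Xi(c,\tau)=\max_{z\in K}\big(\tau|\im(z-c)|-|\re(z-c)|\big)^+,
\qquad
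\delta(c,\varrho)=\max_{0\le\tau\le\tau_*}\big(\varrho\tau-\Xi(c,\tau)\big).
\]
Then $\delta\le1$, and $\delta(\cdot,\varrho)$ has Lipschitz constant $2$.

Let $\tilde g\in H^1[\alpha,\beta]$ satisfy $|\tilde g-g|\le\varrho/4$. Put $S=1/\tau_*+M\tilde g'$, where $M$ is the uncentered Hardy--Littlewood maximal operator. We claim that, for $c=x+i\tilde g(x)$ with $x_0\le x\le\beta+1$,
\begin{equation}\label{eq:delta}
\delta(c,\varrho)\ge\frac{\varrho}{2S(x)}
\qquad\text{and}\qquad
\delta(c,\varrho)\ge C^{-1}\varrho^{1/\nu}.
\end{equation}
Points of $K$ with $\re z\le\alpha$ do not contribute to $\Xi$, by the choice of $\tau_*$. For $z\in\Gamma(g)$ and $d=|\re(z-c)|$ we have
\[
|\im(z-c)|\le\frac\varrho4+S(x)d,
\qquad
|\im(z-c)|\le\frac\varrho4+Cd^\nu\le\frac\varrho2+C_1\varrho^{1-1/\nu}d,
\]
with a constant $C_1\ge1/\tau_*$. Thus $\Xi(c,\tau)\le\varrho\tau/2$ both for $\tau=1/S(x)$ and for $\tau=\varrho^{1/\nu-1}/C_1$. This proves \eqref{eq:delta}.

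Let $\tilde\Gamma$ be the graph of $\tilde g$ over $[x_0,\beta+1]$, and let $c_\infty$ be its right endpoint. There $\Xi$ vanishes, so $\delta(c_\infty,\varrho)=\tau_*\varrho$ for every $\varrho$. Since $S\ge\sqrt{1+|\tilde g'|^2}$ almost everywhere, the maximal theorem gives
\begin{equation}\label{eq:energy}
\int_{\tilde\Gamma}S(\re z)\,|dz|\le\int_{x_0}^{\beta+1}S^2\,dx\le C\Big(1+\int_\alpha^\beta|\tilde g'|^2dx\Big).
\end{equation}

\step{Step 2: A walk along the graph}
Call $m\ge m_0$ \emph{active} if $\kappa_l=\kappa_m$ for all $l\ge0$ with $|l-m|\le\kappa_m$. For each value $\kappa$, at most $2\kappa$ indices with $\kappa_m=\kappa$ violate this requirement. Hence the sum of $\rho_m$ over all indices that are not active is at most $m_0+4$.

Let $\eta\in(0,\frac14]$ be a constant, to be fixed in Step~3. By \eqref{eq:budget} and \eqref{eq:energy} there are $m_1\ge m_0$ and $\tilde g$ with $|\tilde g-g|\le\rho_{m_1}/4$ such that
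\begin{equation}\label{eq:enough}
\frac\eta4\sum_{m\le m_1,\ m\text{ active}}\rho_m>\int_{\tilde\Gamma}S(\re z)\,|dz| .
\end{equation}
Start at $c_0=x_0+i\tilde g(x_0)$ and write $\delta_m=\delta(c_m,\rho_m)$. If $m\le m_1$ is active, we obtain $c_{m+1}$ by moving to the right along $\tilde\Gamma$ through the arc length $\eta\delta_m$, stopping at $c_\infty$ if it is reached. Otherwise $c_{m+1}=c_m$.

On a step of full length we have $\delta(\cdot,\rho_m)\le2\delta_m$, and therefore $S\ge\rho_m/(4\delta_m)$ by \eqref{eq:delta}. Such a step contributes at least $\eta\rho_m/4$ to the integral in \eqref{eq:enough}. Consequently $c_m=c_\infty$ for $m>m_1$. Together with Step~1 this yields
\begin{equation}\label{eq:deltam}
\delta_m\ge C^{-1}\rho_m^{1/\nu}\qquad\text{for all }m\ge0 .
\end{equation}

\step{Step 3: An analytic version of the walk}
Let $\Phi$ be the entire function $\Phi(v)=\pi^{-1/2}\int_{-\infty}^ve^{-t^2}dt$, and define the finite sum
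\[
\Psi(v)=c_0+\sum_l(c_{l+1}-c_l)\,\Phi(v-l).
\]
We show that $\eta$ can be chosen such that, for all $m\ge0$,
\begin{equation}\label{eq:Psi}
|\Psi(v)-c_m|\le\delta_m/8\qquad\text{if }|\re v-m|\le1,\ |\im v|\le\pi .
\end{equation}
Let $l$ be active. If $\kappa_l=\kappa_m$, then $\rho_j$ is constant between $l$ and $m$, and the Lipschitz bound gives $\delta_l\le2^{|l-m|}\delta_m$. Otherwise $|l-m|>\kappa_l$, so $\kappa_m\le3|l-m|$ by \eqref{eq:kappa}. In view of \eqref{eq:deltam} and $\delta_l\le1$, we get in both cases
\[
\delta_l\le C\,8^{|l-m|/\nu}\delta_m .
\]
Now write
\[
\Psi(v)-c_m=\sum_{l\ge m}(c_{l+1}-c_l)\Phi(v-l)-\sum_{l<m}(c_{l+1}-c_l)\big(1-\Phi(v-l)\big).
\]
For $v$ as in \eqref{eq:Psi}, Gaussian decay bounds the factors containing $\Phi$ by $C\,16^{-|l-m|/\nu}$. Hence $|\Psi(v)-c_m|\le C\eta\delta_m$, where $C$ does not depend on $\eta$. This gives \eqref{eq:Psi}.

\step{Step 4: A contour for each point of $K$}
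Fix $z\in K$. Let $\tau_m$ be a maximizer in the definition of $\delta_m$. Then $\tau_m\ge\delta_m>0$. Put $\sigma_m=1$ if $\re z\le\re c_m$, and $\sigma_m=-1$ otherwise. The unit vector $u_m=(\sigma_m+i\tau_m)/|\sigma_m+i\tau_m|$ satisfies
\begin{equation}\label{eq:dir}
\re\big(u_m(z-c_m)\big)-\rho_m\im u_m\le\frac{\Xi(c_m,\tau_m)-\rho_m\tau_m}{|\sigma_m+i\tau_m|}\le-\frac{\delta_m}2 .
\end{equation}
Let $\Sigma_z$ be the following path in the upper half-plane. For $m=0,1,2,\dots$ it runs radially from $e^mu_m$ to $e^{m+1}u_m$, and then along the circle $|\zeta|=e^{m+1}$ to $e^{m+1}u_{m+1}$. We claim that, with the principal logarithm,
\begin{equation}\label{eq:contour}
\re\big(\zeta\,(z-\Psi(\log\zeta))\big)\le\rho(|\zeta|)\,|\im\zeta|
\end{equation}
on $\Sigma_z$ and on its mirror image in the real axis.

On the radial pieces this follows from \eqref{eq:Psi} and \eqref{eq:dir}. On the circle $|\zeta|=e^{m+1}$ we put $c^*=\Psi(m+1)$ and $\e^*=\frac14\min\{\delta_m,\delta_{m+1}\}$. By \eqref{eq:Psi}, $|\Psi(\log\zeta)-c^*|\le\e^*$ there. The function
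\[
\phi(u)=\re\big(u(z-c^*)\big)-\rho_m\im u+\e^*|u|
\]
is convex and positively homogeneous. For $j=m,m+1$ we have $\phi(u_j)\le(-\frac12+\frac18+\frac14)\delta_j<0$. Thus $\phi\le0$ on the cone spanned by $u_m$ and $u_{m+1}$, which contains the circular piece. This proves \eqref{eq:contour} on $\Sigma_z$. The mirror image is treated in the same way, because $\Xi$ involves only $|\im(z-c)|$.

Moreover, \eqref{eq:kappa} and \eqref{eq:deltam} imply
\begin{equation}\label{eq:axis}
|\im\zeta|\ge C^{-1}|\zeta|^{-C}\qquad\text{on }\Sigma_z .
\end{equation}

\step{Step 5: Residues}
For an integer $J$ define, on $\C\setminus(-\infty,0]$,
\[
R(\zeta)=L(\zeta)\,(1+\sqrt\zeta)^{2J}\exp\big(\zeta\,\Psi(\log\zeta)\big).
\]
Let $w\ge2$ be real and not in $\Lambda$. We have $|1+\sqrt\zeta|^2\ge|\zeta|$ and $|\zeta-w|\ge|\im\zeta|$. By Lemma~\ref{lem:product}, \eqref{eq:contour} and \eqref{eq:axis}, we can therefore fix $J$, independently of $z$, $w$ and $m_0$, such that
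\begin{equation}\label{eq:integrand}
\Big|\frac{e^{\zeta z}}{R(\zeta)(\zeta-w)}\Big|\le\frac{C}{|\zeta|^2}
\end{equation}
on $\Sigma_z$ and its mirror image. The same bound holds on the arc of the unit circle from $\bar u_0$ through $1$ to $u_0$. Indeed, $L$ has no zeros there, and \eqref{eq:Psi} applies. The part of $\Sigma_z$ with index $m$ has length at most $Ce^m$. So the integral of the left-hand side of \eqref{eq:integrand} over all these paths is at most $C$.

Since $L$ has type zero, the minimum modulus theorem \cite[Ch.~I]{Levin} provides arbitrarily large $r$ with $|L|\ge e^{-r/8}$ on $|\zeta|=r$. We close the contour by an arc of such a circle through the point $r$. For large $m$ we have $c_m=c_\infty$ and $\sigma_m=1$, so this arc lies in the sector $|\im\zeta|\le\tau_*\re\zeta$. On it,
\[
\re\big(\zeta(z-\Psi(\log\zeta))\big)\le-\tfrac12\re\zeta+\tfrac r8\le-\tfrac r4 .
\]
Hence the contribution of the arc tends to zero as $r\to\infty$, uniformly in $z\in K$.

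The closed contour meets the real axis only at $1$ and $r$. For a sufficiently large $r$, the residue theorem gives
\begin{equation}\label{eq:residues}
\Big|\frac{e^{wz}}{R(w)}+\sum_{\ell\in\Lambda,\ 2<\ell<r}\frac{e^{\ell z}}{R'(\ell)(\ell-w)}\Big|\le C
\qquad\text{for all }z\in K .
\end{equation}
Although the contour depends on $z$, the coefficients in \eqref{eq:residues} do not.

\step{Step 6: The support of $\mu$}
Let $F(w)=\int e^{wz}d\mu(z)$. Integration of \eqref{eq:residues} yields $|F(w)|\le C\|\mu\|\,|R(w)|$. For fixed $w$,
\[
|\re\Psi(\log w)-x_0|\le\sum_{l\ge m_0}\Phi(\log w-l)\longrightarrow0\qquad(m_0\to\infty).
\]
Therefore $|F(w)|\le C\|\mu\|\,|L(w)|(1+\sqrt w)^{2J}e^{x_0w}$. By continuity this holds for all $w\ge2$. Since $L$ has type zero,
\[
G(\xi)=\int_0^\infty F(w)e^{-\xi w}\,dw
\]
is holomorphic in the half-plane $\re\xi>x_0$.

For $\re\xi>\beta$, the function $G$ equals the Cauchy transform $\int(\xi-z)^{-1}d\mu(z)$. The set $\{\re\xi>x_0\}\setminus\Gamma(g)$ is connected, and $\Gamma(g)$ has area zero. So the Cauchy transform agrees with $G$ almost everywhere in the half-plane. Applying $\bar\partial$ shows that $\mu$ vanishes there. As $x_0\in(\alpha,\beta)$ was arbitrary, the proof is complete.
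\end{proof}

\subsection{Arithmetic progressions}

The next lemma is an estimate for spirals. Its proof iterates the area mean value inequality in the manner of Domar \cite{Domar}. We use the Bernstein--Walsh inequality \cite[Ch.~5]{Ransford}, combined with the bound $\operatorname{cap}X\ge\frac14\operatorname{diam}X$. For a nondegenerate continuum $X$ and a polynomial $p$ of degree at most $N$, it gives
\begin{equation}\label{eq:BW}
|p(\zeta)|\le\Big(\frac{4\max_{\xi\in X}|\zeta-\xi|}{\operatorname{diam}X}\Big)^N\|p\|_X\qquad(\zeta\in\C).
\end{equation}

\begin{lemma}\label{lem:spiral}
Let $g\colon[\alpha,\beta]\to\R$ be continuous, $w=\beta-\alpha$ and $h=|g(\beta)-g(\alpha)|$. Let $qh>4\pi$, and let $P(z)=\sum_{k=0}^Na_ke^{qkz}$. Then
\[
|P(z)|\le\exp\Big(8N e^{-qh^2/(500w)}\Big)\,\|P\|_{\Gamma(g)}\qquad\text{for }\re z\le\alpha .
\]
\end{lemma}

\begin{proof}
We may assume $g(\beta)>g(\alpha)$ and $\|P\|_{\Gamma(g)}=1$. Write $P(z)=p(e^{qz})$, $u=\log^+|P|$ and $d=2\pi/q$. The image $X$ of $\Gamma(g)$ under $e^{qz}$ lies in the disc $|\zeta|\le e^{q\beta}$. It reaches the boundary circle and meets every ray from the origin. Hence $\operatorname{diam}X\ge e^{q\beta}$, and \eqref{eq:BW} gives $u\le N\log16$ for $\re z\le\beta$.

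Consider the channel
\[
\Omega=\{x+iy:\ \alpha<x<\beta,\ g(x)<y<g(x)+d\},
\]
which has area $wd$. By periodicity, $u$ vanishes on its upper and lower sides. The interval $Y=(g(\alpha)+d,\,g(\beta))$ is longer than $h/2$, and the strip $\im z\in Y$ avoids both ends of the channel. So $v=u\mathbf 1_\Omega$ is continuous and subharmonic in this strip.

For $y\in Y$ let $V(y)=\max_xv(x+iy)$. In the $\zeta$-plane, join the disc $|\zeta|<e^{q\alpha}$ to the image of $\Omega\cap\{\im z<y\}$ across the left end of the channel. On the boundary of the resulting open set we have $\log^+|p|\le V(y)$. By the maximum principle, $V$ is nondecreasing, and $u\le V(y)$ for $\re z\le\alpha$.

Put $s=8wd/h$. The strip contains at least $h/(4s)-1$ non-overlapping closed horizontal bands of height $2s$. At most $ewd/(\pi s^2)\le h/(8s)$ of them meet $\Omega$ in an area larger than $\pi s^2/e$. For every other band, with middle height $y$, the mean value inequality on discs of radius $s$ gives $V(y)\le V(y+s)/e$. The number of these bands is at least
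\[
\frac{h}{8s}-1=\frac{qh^2}{128\pi w}-1 .
\]
Since $e\log16<8$ and $128\pi<500$, the lemma follows.
\end{proof}

To combine several progressions we use the following setting. Let $\gamma_{j_0}\subset\gamma_{j_0+1}\subset\cdots$ be subarcs of an arc $\gamma$. Let the schedule $\Lambda$ be the disjoint union of finite sets $\Lambda_j$, $j\ge j_0$. For a finite sum $P=1+\sum_{\ell\in\Lambda}a_\ell e^{\ell z}$ put
\[
B_j=\sum_{\ell\in\Lambda_j}a_\ell e^{\ell z},\qquad P_j=1+B_{j_0}+\dots+B_j,\qquad P^*=\sup_{j\ge j_0}\|P_j\|_{\gamma_j}<\infty .
\]

\begin{lemma}\label{lem:peel}
If $\|B_j\|_{\gamma_{j-1}}\le2^{-j-1}P^*$ for all such $P$ and all $j>j_0\geq0$, then $\Lambda$ is not complete on $\gamma$.
\end{lemma}

\begin{proof}
We have $\|P_{j-1}\|_{\gamma_{j-1}}\le\|P_j\|_{\gamma_j}+2^{-j-1}P^*$, and $P_j=P$ for large $j$. Summation gives $P^*\le\|P\|_\gamma+P^*/2$. Hence $2\|P\|_\gamma\ge\|P_{j_0}\|_{\gamma_{j_0}}$. The right-hand side has a positive lower bound independent of $P$, because $\Lambda_{j_0}$ is finite and exponentials are linearly independent on every arc. So the constant function $1$ cannot be approximated.
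\end{proof}

\subsection{Proofs of the approximation theorems}\label{sec:proofs}

If a regular schedule has $\ell_k=O(k)$, we may replace it by the subsequence with indices $k\lceil\log\log(k+2)\rceil$. This subsequence is regular and grows like $k\log\log k$. In the completeness proofs we can therefore assume $\ell_k/k\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (a) implies (b).

\step{Step 1: Condition (D) is sufficient}
We treat a finite union of arcs as in the last assertion. Suppose that a regular divergent schedule is not complete on it. By the Hahn--Banach theorem, a measure $\mu\ne0$ on the union annihilates all $e^{\ell z}$, $\ell\in\Lambda$. Let $\beta$ be the largest real part on its support. By (D) there is an $\alpha<\beta$ such that the part of the support in $\re z>\alpha$ lies on the graph of some $g\in H^1[\alpha,\beta]$. If $\beta$ belongs to the left endpoint of an arc, a constant $g$ will do.

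Now $g$ is H\"older continuous of order $\frac12$, the function $E_g$ is bounded, and $\sum\rho_m=\infty$. Proposition~\ref{prop:sweep} applies and contradicts the choice of $\beta$. This proves the last assertion and shows that (c) implies (a).

\step{Step 2: If (b) holds, then $\gamma$ is a graph}
Assume that two points of $\gamma$ have the same real part $x$. We claim that $\gamma$ has vertical chords of all small lengths, cf.\ Hopf \cite{Hopf}. This is obvious if the subarc between the two points is a vertical segment. Otherwise we may assume, by symmetry, that the real part on the subarc has a maximum $x^*>x$.

Follow the subarc from a maximum point in both directions until it first meets the line $\re z=x$. This gives two arcs crossing the strip $x\le\re z\le x^*$. Their right endpoints coincide, and their left endpoints have a distance $h>0$. Translate the arc with the lower left endpoint upwards by $d\in(0,h)$. Its ends then lie on opposite sides of the other arc, so the two arcs meet. The claim follows.

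In particular, there is a vertical chord of length $2\pi/q$ with $q\in\N$. The convex divergent schedule $q\N$ does not separate its endpoints, so (b) fails.

\step{Step 3: If (b) holds, then the Dirichlet integrals are finite}
Let $\gamma=\Gamma(g)$, and suppose that $g\notin H^1[x-\e,x]$ for some $x>x_1$ and all small $\e$. By a theorem of F.~Riesz \cite[\S36]{RN}, a function belongs to $H^1$ if and only if the sums $\sum|\Delta g|^2/\Delta x$ over all partitions are bounded. We apply this successively on intervals shrinking to $x$, and use the continuity of $g$ to separate adjacent subintervals. This produces points
\[
x_1<\beta_0<\alpha_1<\beta_1<\alpha_2<\beta_2<\dots<x
\]
such that $w_j=\beta_j-\alpha_j$ and $h_j=|g(\beta_j)-g(\alpha_j)|>0$ satisfy $\sum h_j^2/w_j=\infty$. Let $\gamma_j$ be the graph over $[x_1,\beta_j]$. Put $j_0=0$, $\Lambda_0=\emptyset$ and, for $j\ge1$,
\[
\Lambda_j=\{q_j,2q_j,\dots,N_jq_j\},\qquad N_j=\big\lfloor e^{q_jh_j^2/(500w_j)}\big\rfloor .
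\]
The integers $q_j>4\pi/h_j$ are chosen inductively, as follows.

The functions $P_{j-1}$ lie in a finite-dimensional space of entire functions. So there is a constant $C_j$, determined by the earlier blocks, with $\|P_{j-1}\|_\gamma\le C_j\|P_{j-1}\|_{\gamma_{j-1}}$. Hence $\|B_j\|_{\gamma_j}\le(1+C_j)P^*$. Lemma~\ref{lem:spiral} on $[\alpha_j,\beta_j]$, followed by the Schwarz lemma in the variable $e^{q_jz}$, yields
\[
\|B_j\|_{\gamma_{j-1}}\le e^8e^{-q_j(\alpha_j-\beta_{j-1})}(1+C_j)P^* .
\]
We take $q_j$ so large that this is at most $2^{-j-1}P^*$ and, for $j\ge2$, that $q_j\ge2N_{j-1}q_{j-1}$. Then $\Lambda=\bigcup\Lambda_j$ is convex, and by Lemma~\ref{lem:peel} it is not complete on $\gamma$. On the other hand,
\[
\sum_{\ell\in\Lambda}\frac1\ell\ge\sum_j\frac{\log(N_j+1)}{q_j}\ge\frac1{500}\sum_j\frac{h_j^2}{w_j}=\infty .
\]
So (b) fails. Together with Step~2, this shows that (b) implies (c).
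\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
(a) Piecewise linear interpolation with a mesh of order $\e^{1/\nu}$ shows that $E_g(\e)\le C\e^{2-2/\nu}$ for $\e\le1$. So the quotient in \eqref{eq:budget} is at least
\[
C^{-1}m\rho_m^{2/\nu-1}=C^{-1}\big(m^{a_\nu}\rho_m\big)^{1/a_\nu}.
\]
Since $\rho(\ell_k)=k/\ell_k$ and $\ell_k\ge k\ell_1$, the hypothesis gives $\limsup_{t\to\infty}\rho(t)(\log t)^{a_\nu}=\infty$. Thus \eqref{eq:budget} holds. By Proposition~\ref{prop:sweep}, an annihilating measure is a point mass at the left endpoint. Hence it is zero.

(b) Choose $\e>0$ with $(1+\e)a_\nu\le a$. Let $w_j$ be a constant multiple of $j^{-1-\e}$ with $2\sum w_j\le x_2-x_1$. Starting at $x_1$, we lay off intervals $I_1,I_2,\dots$ of lengths $w_j$, leaving a gap $w_j$ in front of $I_j$. In $I_j$ choose $\alpha_j<\beta_j$ with
\[
h_j:=|g(\beta_j)-g(\alpha_j)|\ge cw_j^\nu .
\]
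Let $\gamma_j$ be the graph over $[x_1,\beta_j]$. Let $q_j$ be the least number in $\{1,2,4,\dots\}$ that exceeds $4\pi/(cw_{j+1}^\nu)$, and put $t_j=2^{\lfloor j^{2-\nu}\rfloor}$. Then $q_{j-1}$ divides $q_j$, and $q_j$ divides $t_j$ for large $j$. For a large $j_0$ define
\[
\Lambda_{j_0}=q_{j_0}\N\cap(0,t_{j_0+1}],\qquad\Lambda_j=q_j\N\cap(t_j,t_{j+1}]\quad(j>j_0).
\]
The union $\Lambda$ is convex. For $\ell_k\in\Lambda_j$ with $j>j_0$ we have $\ell_k/k\le q_j\le C(\log\ell_k)^a$. Hence $\ell_k=O(k(\log k)^a)$.

We verify the hypothesis of Lemma~\ref{lem:peel}, with constants independent of $j_0$. Let $j>j_0$, and put $P_{j_0-1}=0$. The function $P_{j-2}$ is a polynomial in $e^z$ of degree at most $t_{j-1}$. Applying \eqref{eq:BW} to the image of $\gamma_1$ gives $\|P_{j-2}\|_{\Gamma(g)}\le e^{Ct_{j-1}}P^*$. The difference $P_j-P_{j-2}$ is a polynomial in $e^{q_{j-1}z}$ of degree at most $t_{j+1}$. Furthermore, $q_{j-1}h_j>4\pi$ and
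\[
\omega_j:=\frac{q_{j-1}h_j^2}{500(\beta_j-\alpha_j)}\ge C^{-1}j^{(1+\e)(1-\nu)} .
\]
Lemma~\ref{lem:spiral} and Cauchy's estimates therefore give, for $\ell\in\Lambda_j$,
\[
|a_\ell|e^{\ell\alpha_j}\le2\exp\big(8t_{j+1}e^{-\omega_j}+Ct_{j-1}\big)P^* .
\]
On $\gamma_{j-1}$ we have $\re z\le\alpha_j-w_j$. Consequently
\[
\|B_j\|_{\gamma_{j-1}}\le2t_{j+1}\exp\big(8t_{j+1}e^{-\omega_j}+Ct_{j-1}-w_jt_j\big)P^* .
\]
For large $j$, the quantity $\log(t_{j+1}/t_j)$ is comparable to $j^{1-\nu}$, which is $o(\omega_j)$. So each of $t_{j+1}e^{-\omega_j}$, $t_{j-1}$, $\log t_{j+1}$ and $j$ is $o(w_jt_j)$. Thus Lemma~\ref{lem:peel} applies if $j_0$ is large enough.
\end{proof}

For smooth arcs the criterion can be checked pointwise.

\begin{corollary}\label{cor:smooth}
Let the Jordan arc $\gamma$ have a $C^2$ parametrization with nonvanishing derivative. Then \textup{(D)} holds if and only if the tangent is nowhere vertical, except possibly at an endpoint where $\re z$ is minimal.
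\end{corollary}

\begin{proof}
Under the stated condition, $\gamma$ is a graph and $g$ is $C^1$ on $(x_1,x_2]$. Conversely, let a graph have a vertical tangent over $x>x_1$. Then $|x-x'|\le C|g(x)-g(x')|^2$ for $x'$ near $x$. But $g\in H^1[x-\e,x]$ would imply $|g(x)-g(x')|^2=o(x-x')$ as $x'\uparrow x$.
\end{proof}

\begin{corollary}
Almost surely, the graph of a Brownian motion on $[0,1]$ has the following properties. For $a<1/3$, every regular schedule with $\ell_k=O(k(\log k)^a)$ is complete on it. For each $a>1/3$, some convex integer schedule with this growth bound is not complete on it.
\end{corollary}

\begin{proof}
Brownian paths are H\"older continuous of every order $\nu<\frac12$. For $\frac12<\nu<1$, divide a dyadic interval of length $w$ into $J$ equal parts. The probability that all $J$ increments have modulus at most $w^\nu$ is $O(w^{J(\nu-1/2)})$. For large fixed $J$ this is summable over all dyadic intervals. By the Borel--Cantelli lemma, and since the path is nowhere constant, the hypothesis of Theorem~\ref{thm:rough}(b) holds almost surely. Now let $\nu\to\frac12$ along sequences from both sides.
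\end{proof}

\section{Discrete-time single-input systems}\label{sec:discrete}

Let $\Lambda\subset\N$. We admit inputs $u_0,\dots,u_{T-1}$ of any length, subject to $u_t=0$ whenever $T-1-t\notin\Lambda$. The states that can be reached from zero then form the span of $\{A^\ell b:\ell\in\Lambda\}$. If this span is dense in $C_n(\p)$, we call the pair \emph{reachable along $\Lambda$}.

Such a pair is uniformly ensemble reachable. By \cite{DS}, see also \cite[Section~3]{Sch}, it therefore satisfies two conditions.
\begin{description}
\item[(N1)] For each $\theta\in\p$, the vector $b(\theta)$ is cyclic for $A(\theta)$.
\item[(N2)] If $\theta\ne\theta'$, then $A(\theta)$ and $A(\theta')$ have no common eigenvalue.
\end{description}

Assume (N1) and (N2), and let all eigenvalues be simple. They can be numbered as continuous functions $\lambda_1,\dots,\lambda_n$ on $\p$. By (N2), these functions are injective and have disjoint images. Let $\Pi_k(\theta)$ be the spectral projections, and let $W(\theta)$ be the matrix with the columns $\Pi_k(\theta)b(\theta)$. This matrix is continuous in $\theta$, and it is invertible by (N1). For every entire function $f$,
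\begin{equation}\label{eq:diag}
f(A(\theta))\,b(\theta)=W(\theta)\big(f(\lambda_1(\theta)),\dots,f(\lambda_n(\theta))\big)^{\mathsf T}.
\end{equation}
The right-hand side extends to an isomorphism from $C\big(\bigcup_k\lambda_k(\p)\big)$ onto $C_n(\p)$. This leads to the following result, in which $\log\lambda_k$ is any continuous logarithm on $\p$.

\begin{theorem}\label{thm:discrete}
Suppose that the eigenvalues of $A$ are given by continuous functions $\lambda_1,\dots,\lambda_n\colon\p\to\C\setminus\{0\}$ whose moduli have pairwise disjoint ranges. Then the following are equivalent.
\begin{enumerate}
\item[(a)] $(A,b)$ is reachable along every regular divergent schedule $\Lambda\subset\N$.
\item[(b)] \textup{(N1)} and \textup{(N2)} hold, and each arc $\log\lambda_k(\p)$ satisfies \textup{(D)}.
\end{enumerate}
In this case, $(A,b)$ is reachable along a regular $\Lambda\subset\N$ if and only if $\sum1/\ell_k=\infty$.
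\end{theorem}

\begin{proof}
Conditions (N1) and (N2) hold in both cases. By \eqref{eq:diag} and the identity $\lambda_k^\ell=e^{\ell\log\lambda_k}$, reachability along $\Lambda$ means that $\Lambda$ is complete on the union of the arcs $\log\lambda_k(\p)$. These arcs have disjoint projections to the real axis. By Tietze's theorem, completeness on the union implies completeness on each arc. The equivalence now follows from Theorem~\ref{thm:main}, and the last assertion follows from \eqref{eq:KD}.
\end{proof}

As an example, take $n=1$, $b=1$ and $\p=[0,1]$. By Walsh's theorem, both
\[
A(\theta)=\theta+i\qquad\text{and}\qquad A(\theta)=(\theta+i)^{-1}
\]
define uniformly ensemble reachable pairs. In both cases the arc $\log A(\p)$ has a vertical tangent only at $\theta=0$. This is its left endpoint in the first case and its right endpoint in the second. By Corollary~\ref{cor:smooth}, the first pair is reachable along every regular divergent integer schedule, and the second is not.

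\section{Continuous-time single-input systems}\label{sec:cont}

In continuous time we allow real schedules. The input consists of finitely many impulses at the times $T-\ell$, $\ell\in\Lambda$, and the final time $T$ is free. The reachable states form the span of $\{e^{\ell A}b:\ell\in\Lambda\}$. Reachability along $\Lambda$ again means that this span is dense in $C_n(\p)$. Here the separation of the eigenvalue branches is part of the conclusion.

\begin{theorem}\label{thm:cont}
Suppose that $A(\theta)$ has simple eigenvalues for all $\theta\in\p$. Then $(A,b)$ is reachable by impulses along every regular divergent schedule if and only if the following conditions hold.
\begin{enumerate}
\item[(i)] The pair satisfies \textup{(N1)} and \textup{(N2)}.
\item[(ii)] The intervals $\re\lambda_1(\p),\dots,\re\lambda_n(\p)$ are pairwise disjoint.
\item[(iii)] Each arc $\lambda_k(\p)$ satisfies \textup{(D)}.
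\end{enumerate}
\end{theorem}

\begin{proof}
Each $e^{\ell A}b$ is a uniform limit of functions $p(A)b$ with polynomials $p$. Hence (i) is necessary. Under (i), formula \eqref{eq:diag} shows that reachability along $\Lambda$ is equivalent to completeness of $\Lambda$ on $\bigcup_k\lambda_k(\p)$. If (ii) fails, this set contains two points $z$ and $z+ih$ with $h>0$. The regular divergent schedule $(2\pi/h)\N$ does not separate them. So (ii) is necessary. Given (i) and (ii), Theorem~\ref{thm:main} shows that (iii) is necessary and sufficient.
\end{proof}

\section{Comments}\label{sec:comments}

\head{Irregular schedules}
The completeness results carry over to every schedule that contains a suitable regular one. By Theorem~\ref{thm:main}, condition (D) is also necessary for the completeness of \emph{all} divergent schedules. We do not know whether it is sufficient for this. The monotonicity of $\rho$ is used in Lemma~\ref{lem:product} and in Steps~2--4 of the proof of Proposition~\ref{prop:sweep}. Theorem~\ref{thm:rough} also leaves open the growth order $k(\log k)^{a_\nu}$ itself.

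\head{Computation of inputs}
Formula \eqref{eq:residues} gives explicit weights with which impulses on the schedule imitate an impulse at an omitted time $w$. No conformal mapping is needed. The passage to arbitrary continuous targets uses duality, and we have not derived error bounds for it.

\head{Multi-input systems}
Let $A$ be diagonalizable by a continuous change of coordinates, with all eigenvalues on one arc that satisfies (D). By Theorem~\ref{thm:main}, for every regular divergent $\Lambda$, each power $A^k$ is a uniform limit of linear combinations of the matrices $e^{\ell A}$, $\ell\in\Lambda$. Hence every uniformly ensemble reachable pair $(A,B)$ with such an $A$ is reachable by impulses along $\Lambda$, for any number of inputs.

\end{document}
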